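# Optimal Feedback on the Pulling Speed in Nonequilibrium Free Energy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The controlled Langevin sampler of Latorre, Hartmann and Schütte has a single control, the speed of the reaction coordinate. We ask what is gained if this speed depends on the current state and only the mean duration $T$ of a run is prescribed. The reaction coordinate is Cartesian, the potential is periodic or quadratically confining, and protocols may reverse direction and move arbitrarily fast. A corrected work satisfies Jarzynski's equality at the random arrival time. We prove that, for every $T$, the least bias of the resulting one-trajectory estimator is the value of a convex problem without a time variable. For overdamped dynamics on a torus, $T$ times this value converges to an effective resistance. Without friction, the value tends to zero as $T\to\infty$ exactly when the initial and final equilibria agree on the common first integrals. For a harmonic mode with frequency of order $1/\epsilon$, pulled towards higher frequency at fixed positive friction and fixed $T$, it has exact order $\epsilon^2\ln(1/\epsilon)$, whereas the bias of all predetermined protocols stays bounded away from zero.

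*Keywords:* Free energy, Langevin dynamics, Jarzynski's equality, Feedback control, Occupation measures

## 1. Introduction

Consider a system with a reaction coordinate $\xi$, remaining variables $x$ and energy $H_\xi(x)$. At unit temperature, its conditional free energy and equilibrium density are

$$F(\xi)=-\ln\int e^{-H_\xi(x)}dx,\qquad \mu_\xi=e^{F(\xi)-H_\xi}.$$

If the system starts from $\mu_0$ and $\xi$ is moved from $0$ to $1$ on a predetermined schedule, the work $W$ obeys Jarzynski's equality [1],

$$\mathbf E\,e^{-W}=e^{-\Delta F},\qquad \Delta F=F(1)-F(0).$$

Latorre, Hartmann and Schütte [2] use this relation in a Langevin sampler whose only control is the speed $u=d\xi/dt$ (see also [3, 4]). They report that changing the schedule hardly affects the error in their stiff test problem. To reduce the bias, they suggest an optimal control problem for $u$, posed for a given initial state. The solution of such a problem depends on the state, and Jarzynski's equality then no longer holds in general [5].

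This leads to the question studied here. *How small can the bias be made by feedback on the speed alone, if the work is corrected so that the equality remains exact?* Different trajectories now arrive at different times, so we prescribe the mean duration $T$.

Predetermined, or open-loop, protocols have been optimized extensively, starting with [6]. Full control of an overdamped potential leads to optimal transport [7]. With few control parameters, one uses the thermodynamic length for slow driving [8] and numerical optimal control otherwise [9]. The error can also be reduced by an artificial drift [10], or by virtual escorting [11], which changes the weights but leaves the error due to the final lag behind equilibrium.

An adaptive switching rate was tried in [12], and its conflict with Jarzynski's equality was noted in [13]. A state-dependent annealing rate occurs in the contact flow of [14]. Divergence corrections for feedback appear in [15] and in the fixed-time fluctuation theorem of [16, Theorem 2]. Our Lemma 2.1 is their counterpart at the arrival time. We are not aware of earlier work on the associated optimization problem.

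The main result, Theorem 2.3, reduces this problem exactly to a static convex one, in any dimension and at any friction. It builds on the description of controlled diffusions by occupation measures [17] and on Moser's linear interpolation of densities [18]. Two further facts make the reduction possible: the bias is a convex functional of the occupation densities, and a single scalar speed can realize every admissible family of such densities.

Section 2 introduces the sampler, proves the reduction and evaluates it for overdamped and frictionless dynamics. Section 3 treats the stiff potential of [2], where feedback outperforms every open-loop protocol by an unbounded factor. Section 4 discusses limitations.

## 2. Langevin dynamics with speed feedback

Let $\xi$ range over a compact interval $I\supseteq[0,1]$, and let $V(\xi,y)$ be smooth, with $y\in\mathbb T^d$ or $y\in\mathbb R^d$. In the second case we assume, uniformly in $\xi$, that $V\ge c|y|^2-C$, that $|\partial_\xi V|\le C(1+|y|^2)$, and that each $y$-derivative of $V$ of order at least two is bounded. The letters $c,C$ denote positive constants that may change from line to line.

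In the *inertial case*, $x=(y,r)$ with $r\in\mathbb R^d$, and

$$H_\xi=\tfrac12|r|^2+V(\xi,y),\qquad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&\gamma\,\mathrm{Id}\end{pmatrix},\quad\gamma\ge0 .$$

In the *overdamped case*, $x=y\in\mathbb T^d$, $H_\xi=V(\xi,\cdot)$, $J=0$ and $D=\mathrm{Id}$. At fixed $\xi$ the generator is

$$L_\xi=(J-D)\nabla H_\xi\cdot\nabla+D:\nabla^2 ,$$

where $\nabla$ acts on $x$. Its adjoint in $L^2(dx)$ is $L_\xi^*$. The inertial dynamics with $d\xi=u\,dt$ is equation (4) of [2] for a Cartesian reaction coordinate, after dropping the decoupled momentum conjugate to $\xi$.

We write $\mathrm{KL}(\rho|\mu)=\int\rho\ln(\rho/\mu)$ and

$$\Gamma(f)=\nabla f\cdot D\nabla f,\qquad \mathcal E_\xi(f)=\int\Gamma(f)\mu_\xi,\qquad Q_\xi(f)=L_\xi(f^2)-4\Gamma(f).$$

Thus $Q_\xi(f)=f^2L_\xi\ln f^2$ wherever $f\ne0$. The product rule and $L_\xi^*\mu_\xi=0$ give

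$$Q_\xi(fg)=g^2Q_\xi(f)+f^2Q_\xi(g),\qquad \int Q_\xi(f)\mu_\xi=-4\mathcal E_\xi(f)\quad(f\in C_c^\infty).\tag{1}$$

*Protocols.* A protocol consists of a path and a clock. The path $\xi:[0,S]\to I$ is deterministic, continuous and piecewise smooth, with $\xi(0)=0$ and $\xi(S)=1$. The clock $s$ is related to physical time by

$$dt=\sigma(s,X_s)^2ds .$$

Here $\sigma\ge0$ is smooth in $(s,x)$ on each of finitely many closed $s$-intervals, and depends only on $s$ for $x$ outside a compact set. The pulling speed is $u=\xi'(s)/\sigma^2$, so zeros of $\sigma$ describe instantaneous motion. In clock time the dynamics reads

$$dX_s=\sigma^2(J-D)\nabla H_{\xi(s)}\,ds+\sigma\sqrt{2D}\,dB_s,\qquad X_0\sim\mu_0,\tag{2}$$

with a Brownian motion $B$. The duration is $\tau=\int_0^S\sigma^2ds$. We call the protocol *open-loop* if $\sigma=\sigma(s)$, and *compact* if $\sigma$ has compact support.

### 2.1. Corrected work and Jarzynski's equality

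Define

$$W=\int_0^S\partial_\xi H\,d\xi(s)-\int_0^SQ_{\xi(s)}(\sigma)\,ds-2\int_0^S\nabla\sigma\cdot\sqrt{2D}\,dB_s .\tag{3}$$

For open-loop protocols this is the usual work. For $\sigma>0$ the correction is the Stratonovich integral $-\int\nabla\ln\sigma^2\circ dX$. In particular, a feedback law $d\xi/dt=u(\xi,X)>0$ gives

$$W=\int_0^\tau u\,\partial_\xi V\,dt+\int_0^\tau\nabla\ln u\circ dX .$$

We use the Feynman–Kac formula in the following form, which needs no ellipticity. Let $\mathcal G=\sigma^2D:\nabla^2+b\cdot\nabla+k$, where $\sigma$, $k$ and $\nabla b$ are bounded with all their $x$-derivatives. For smooth terminal data with bounded derivatives, the Feynman–Kac expectation is a classical solution of $\partial_sv+\mathcal Gv=0$, smooth in $x$. If the data belong to the Schwartz class, so does $v$, uniformly in $s$. This follows from the moment bounds for stochastic flows and their derivatives [19, Sections 4.5–4.6].

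**Lemma 2.1.** *Every protocol satisfies $\mathbf E\,e^{-W}=e^{-\Delta F}$.*

*Proof.* Put $a=\sigma^2$ and $\vartheta=\sqrt{2D}(\sigma\nabla H+2\nabla\sigma)$. Itô's formula for $H_{\xi(s)}(X_s)$ gives

$$-W=H_0(X_0)-H_1(X_S)+\int\vartheta\cdot dB-\frac12\int|\vartheta|^2ds+\int k\,ds,$$

where

$$k=aLH+Q(\sigma)+\tfrac12|\vartheta|^2=aD:\nabla^2H+D:\nabla^2a+\nabla a\cdot(J+D)\nabla H .$$

The function $k$ is bounded with all derivatives, since $\nabla a$ has compact support.

For a fixed initial point, $\sup_s|X_s|$ has Gaussian tails and $\vartheta$ grows at most linearly. Hence Novikov's condition holds on short intervals. Girsanov's theorem changes the drift to $a(J+D)\nabla H+2D\nabla a$, and the new generator plus $k$ is

$$\mathcal Gv=D:\nabla^2(av)+\nabla\cdot\big(av(J+D)\nabla H\big).$$

Therefore $\mathbf E\,e^{-W}=e^{F(0)}\int v(0,x)dx$, where $\partial_sv+\mathcal Gv=0$ and $v(S,\cdot)=e^{-H_1}$. Since $\mathcal Gv$ is a divergence, $\int v\,dx$ is constant and equals $e^{-F(1)}$. □

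We measure the quality of a protocol by the bias $\Sigma=\mathbf EW-\Delta F$ of the one-trajectory estimator $W$. For open-loop protocols this is the mean dissipated work. By Jensen's inequality, the bias of the estimator $-\ln(M^{-1}\sum_{i\le M}e^{-W_i})$ lies in $[0,\Sigma]$ for every $M$. Moreover,

$$\Sigma\le\mathbf E|W-\Delta F|\le\Sigma+\sqrt{2\Sigma}.\tag{4}$$

Indeed, with $w=e^{\Delta F-W}$, Pinsker's inequality gives $2\mathbf E(\ln w)^+\le\mathbf E|w-1|\le\sqrt{2\Sigma}$. The object of this paper is

$$\Sigma_*(T)=\inf\{\Sigma:\ \mathbf E\tau\le T\},\qquad T>0 .$$

### 2.2. The optimal control problem

**Lemma 2.2.** *For a compact protocol, $X_s$ has a smooth positive density $\rho_s$. It is the only smooth solution of*

$$\partial_s\rho_s=L_{\xi(s)}^*(\sigma^2\rho_s),\qquad\rho_0=\mu_0.\tag{5}$$

*With $f_s=\sigma\sqrt{\rho_s/\mu_{\xi(s)}}$, we have*

$$\mathbf E\tau=\int_0^S\!\!\int f_s^2\mu_{\xi(s)}\,dx\,ds,\qquad \Sigma=\mathrm{KL}(\rho_S|\mu_1)+4\int_0^S\mathcal E_{\xi(s)}(f_s)\,ds.\tag{6}$$

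*Proof.* The operator in (5) is of the form $\mathcal G$, so the Feynman–Kac formula provides a smooth positive solution. Any smooth solution equals $\mu_0$ outside a compact set. Pairing it with solutions of the backward equation of (2) identifies it as the law of $X_s$. This also proves the formula for $\mathbf E\tau$.

Let $g=\sqrt{\rho_s/\mu_{\xi(s)}}$, and let $W_s$ be the work up to clock time $s$. By (3) and (5),

$$\frac d{ds}\mathbf EW_s=\xi'\!\int\rho_s\partial_\xi H-\int g^2Q(\sigma)\mu_\xi,$$

$$\frac d{ds}\int\rho_s(\ln\rho_s+H_\xi)=\xi'\!\int\rho_s\partial_\xi H+\int\sigma^2Q(g)\mu_\xi .$$

By (1), the difference of the right-hand sides is $4\mathcal E_\xi(f_s)$. The integral differentiated in the second line equals $F(0)$ at $s=0$ and $F(1)+\mathrm{KL}(\rho_S|\mu_1)$ at $s=S$. □

*Truncation.* Any protocol becomes compact if $\sigma$ is multiplied by a standard cutoff at radius $R$. The two processes agree until they leave the ball of radius $R$. Their moments are bounded uniformly in $R$, because the coefficients have uniformly linear growth. Hence the expectations of $W$, $\tau$, $H_1(X_S)$ and $\int\sigma^2|r|^2ds$ converge to those of the original protocol as $R\to\infty$.

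Formula (6) does not depend on the order in which the values of $\xi$ are visited. Accordingly, we call a finite list $(\xi_j,f_j)$, with $\xi_j\in I$ and $0\le f_j\in C_c^\infty$, a *plan* if

$$\rho:=\mu_0+\sum_jL_{\xi_j}^*m_j>0,\qquad m_j:=f_j^2\mu_{\xi_j}.\tag{7}$$

Its *duration* is $\sum_j\int m_j$, and its *cost* is

$$\mathrm{KL}(\rho|\mu_1)+4\sum_j\mathcal E_{\xi_j}(f_j)=\mathrm{KL}(\rho|\mu_1)+\sum_j\int\frac{|\sqrt D(\nabla m_j+m_j\nabla H_{\xi_j})|^2}{m_j}.\tag{8}$$

In the variables $m_j$, the density $\rho$ and the duration are affine and the cost is convex. We can now state the main result.

**Theorem 2.3.** *For every $T>0$, $\Sigma_*(T)$ is the infimum of the cost over all plans of duration at most $T$. Every plan is realized by a compact protocol whose final density, mean duration and bias are exactly $\rho$, the duration and the cost of the plan.*

*Proof.* Given a plan, let the path make $N$ rounds, stop once at each $\xi_j$ in every round, and finally move to $1$. Set $\sigma=0$ between stops. Each stop takes one unit of clock time.

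Define $\rho_s$ by $\rho_0=\mu_0$, by $\partial_s\rho_s=0$ between stops, and by

$$\partial_s\rho_s=N^{-1}L_{\xi_j}^*m_j\quad\text{during a stop at }\xi_j .$$

After $n$ rounds, $\rho_s=(1-n/N)\mu_0+(n/N)\rho$. Within a round it changes by $O(1/N)$, and only on a fixed compact set, where $\mu_0$ and $\rho$ are bounded below. Thus $\rho_s>0$ for large $N$. During a stop at $\xi_j$, set

$$\sigma=f_j\sqrt{\frac{\mu_{\xi_j}}{N\rho_s}}.\tag{9}$$

Then $\rho_s$ solves (5), so it is the density of $X_s$, and $f_s=f_j/\sqrt N$. Formula (6) gives the asserted duration and bias.

Conversely, take a protocol with $\mathbf E\tau\le T$ and bias $\Sigma$, and truncate it. Replace the $s$-integrals in (6) and in

$$\rho_S=\mu_0+\int_0^SL_{\xi(s)}^*(f_s^2\mu_{\xi(s)})\,ds$$

by Riemann sums. The resulting densities converge uniformly and equal $\mu_0$ outside a fixed compact set, so they are eventually positive. Refining the sums and then removing the truncation gives plans with cost $\Sigma+o(1)$ and duration at most $T+o(1)$.

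Finally, multiply all $m_j$ by a factor $\lambda\le1$, $\lambda\to1$, to make the duration at most $T$. By convexity, this adds at most $(1-\lambda)\mathrm{KL}(\mu_0|\mu_1)$ to the cost. □

### 2.3. Overdamped dynamics and effective resistance

For a probability measure $\pi$ on $I$, let $\mu_\pi=\int\mu_\xi\,\pi(d\xi)$ and

$$\mathcal R(\pi)=\sup_{g\in C^\infty}\Big\{2\int g(\mu_1-\mu_0)-\int|\nabla g|^2\mu_\pi\Big\}.$$

This is the effective resistance between $\mu_0$ and $\mu_1$ in a medium of conductivity $\mu_\pi$. The expression in braces is concave in $g$, and affine and continuous in $\pi$, which ranges over a compact convex set. The minimax theorem, followed by optimization over multiples of $g$, gives

$$\mathcal R:=\min_\pi\mathcal R(\pi)=\sup_{g\text{ nonconstant}}\frac{\big(\int g(\mu_1-\mu_0)\big)^2}{\max_{\xi\in I}\mathcal E_\xi(g)}.\tag{10}$$

**Theorem 2.4.** *In the overdamped case, $T\Sigma_*(T)\to\mathcal R$ as $T\to\infty$. There are protocols with $\mathbf E\tau=T$ for which both $T\Sigma\to\mathcal R$ and $T\operatorname{Var}(w)\to2\mathcal R$.*

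*Proof.* Take a plan of cost $K$ and duration at most $T$, and fix a smooth $g$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int g(\rho-\mu_0)\Big|\le\sqrt K\,\Big(\sum_j\int f_j^2|\nabla g|^2\mu_{\xi_j}\Big)^{1/2}.$$

Split $f_j$ into its $\mu_{\xi_j}$-mean and a remainder. The squares of the means sum to at most $T$. The squared $L^2(\mu_{\xi_j})$-norms of the remainders sum to at most $CK$, by the Poincaré inequality, which holds uniformly in $\xi$. Bounding $\rho-\mu_1$ by Pinsker's inequality, we obtain

$$\Big|\int g(\mu_1-\mu_0)\Big|\le\sqrt K\Big(\sqrt{T\max_\xi\mathcal E_\xi(g)}+C_g\sqrt K+C_g\Big).$$

Since $\Sigma_*(T)\le\mathrm{KL}(\mu_0|\mu_1)$, it follows that $\liminf T\Sigma_*(T)\ge\mathcal R$.

For the upper bound, let $\pi=\sum_j\pi_j\delta_{\xi_j}$ be finitely supported, with $\pi_j>0$. Solve the elliptic equation

$$-\nabla\cdot(\mu_\pi\nabla g)=\mu_1-\mu_0,\qquad\int g\mu_\pi=0 .$$

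For large $T$, put $h=T-g$ and $f_j^2=\pi_jh$. This plan has $\rho=\mu_1$, duration $T$ and cost

$$\Sigma=\int\frac{|\nabla g|^2}{h}\mu_\pi=\frac{\mathcal R(\pi)}T+O(T^{-2}).$$

In its realization (9), $N$ and $\rho_s$ can be chosen independently of $T$. At each stop $\nabla(H+\ln\sigma^2)=\nabla\ln(h/\rho_s)$, so the Stratonovich form of (3) gives

$$w=\frac{h(X_S)}{h(X_0)}\exp\int_0^S(\partial_s\ln\rho_s)(X_s)\,ds .$$

The variable $A=\int\sigma^2|\nabla\ln h|^2ds$ satisfies $0\le A\le C/T$ and $\mathbf EA=\Sigma$. Using $L(1/h)=-Lh/h^2+2|\nabla h|^2/h^3$, we find that $p=\rho_s/h^2$ solves

$$\partial_sp=L^*(\sigma^2p)+2\big(\partial_s\ln\rho_s-\sigma^2|\nabla\ln h|^2\big)p .$$

The Feynman–Kac formula yields $\mathbf E[w^2e^{-2A}]=\int h^2p_S=1$. Hence

$$\operatorname{Var}(w)=\mathbf E\big[w^2(1-e^{-2A})\big].$$

This first shows that $\operatorname{Var}(w)=O(1/T)$, and thus $\mathbf E|w^2-1|=O(T^{-1/2})$. Inserting this bound gives $\operatorname{Var}(w)=2\Sigma+O(T^{-3/2})$.

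Every $\mu_\pi$ is a uniform limit of finite mixtures, and $\mathcal R(\pi)$ is continuous under such limits. A diagonal choice completes the proof. □

For comparison, the linear response constant for slow open-loop driving is the square of the thermodynamic length [8], which here equals

$$\mathcal L=\int_0^1\sup_g\frac{\int g\,\partial_\xi\mu_\xi}{\mathcal E_\xi(g)^{1/2}}\,d\xi .$$

By (10), $\mathcal R\le\mathcal L^2$. In $\mathcal L$, every intermediate value of $\xi$ adds a contribution. In $\mathcal R$, the conductivities $\mu_\xi$ add, as in a parallel circuit. An electrical interpretation of the friction at fixed $\xi$ is given in [20], and minimization over unrestricted conductivities is studied in [21].

### 2.4. Low friction

Open-loop protocols perform badly at low friction, because entropy can be exchanged only through the heat bath. The following bound is a variant of the trade-off between heat current and dissipation in [22]. Let $\Delta\mathcal S$ be the entropy of $\mu_1$ minus that of $\mu_0$.

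**Lemma 2.5.** *In the inertial case, suppose that $\Delta\mathcal S\ne0$. Every open-loop protocol of duration at most $T$ has $\Sigma\ge c/(1+\gamma T)$, where $c>0$ depends only on $H_0$ and $H_1$.*

*Proof.* Set $q=\gamma\,\mathbf E\int\sigma^2(|r|^2-d)\,ds$ and $e=\mathbf EH_1(X_S)-\int H_1\mu_1$. Gaussian integration by parts gives

$$\int(|r|^2-d)f^2\mu_\xi=2\int f\,r\cdot\nabla_rf\,\mu_\xi.\tag{11}$$

For compact protocols, (6), (11) and the Cauchy–Schwarz inequality imply $q^2\le(q+\gamma d\,\mathbf E\tau)\Sigma$. The entropy inequality

$$\int\varphi\rho\le\mathrm{KL}(\rho|\mu_1)+\ln\int e^\varphi\mu_1,\tag{12}$$

with $\varphi=\pm tH_1$, gives $|e|\le\Sigma/t+Ct$ for $0<t\le1/2$. By truncation, both estimates hold for all protocols.

For an open-loop protocol, Itô's formula gives $\Sigma=\Delta\mathcal S+e+q$. If $\Sigma\le1$, we conclude that $|\Delta\mathcal S|\le C\sqrt{(1+\gamma T)\Sigma}$. □

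With feedback, the only obstruction at zero friction comes from conserved quantities shared by all the Hamiltonians. Let $\mathcal I$ be the $\sigma$-algebra of sets that are invariant, up to Lebesgue null sets, under the Hamiltonian flow of every $H_\xi$, $\xi\in I$. Write $\mathrm{KL}_{\mathcal I}$ for the relative entropy of the restrictions to $\mathcal I$.

**Theorem 2.6.** *In the inertial case with $\gamma=0$,*

$$\lim_{T\to\infty}\Sigma_*(T)=\mathrm{KL}_{\mathcal I}(\mu_0|\mu_1).$$

*In particular, suppose that $\mu_0$ and $\mu_1$ agree on $\mathcal I$. Then for every $\varepsilon>0$ there is a $T$ such that $\Sigma_*(T)<\varepsilon$ for all sufficiently small $\gamma\ge0$.*

*Proof.* Let $\gamma=0$. Each $L_\xi^*m$ integrates to zero over sets in $\mathcal I$, so every plan has $\rho=\mu_0$ on $\mathcal I$. Restriction decreases relative entropy, which proves the lower bound.

For the upper bound, let $\mathcal C$ be the linear span of all $L_\xi^*k$ with $\xi\in I$ and $k\in C_c^\infty$. Given $k$, choose $C>\sup|k|$ and $0\le\chi\in C_c^\infty(\mathbb R)$ with $\chi(H_\xi)=1$ on its support. Then $m=\chi(H_\xi)^2(C+k)$ has the form required in (7), and $L_\xi^*m=L_\xi^*k$. By Theorem 2.3, the limit in question is therefore $\alpha=\inf_{\mathcal C\cap\mathcal U}\Phi$, where

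$$\mathcal U=\{\delta\in C_c:\mu_0+\delta>0\},\qquad \Phi(\delta)=\int\phi\Big(\frac{\mu_0+\delta}{\mu_1}\Big)\mu_1,\qquad\phi(t)=t\ln t-t+1 .$$

The strict epigraph of $\Phi$ is convex, algebraically open and disjoint from $\mathcal C\times\{\alpha\}$. The Hahn–Banach theorem gives a hyperplane that contains the latter set and misses the former. It is not vertical, since $0\in\mathcal C\cap\mathcal U$. Hence there is a linear functional $\Lambda$ on $C_c$, vanishing on $\mathcal C$, with

$$\Phi(\delta)\ge\alpha+\Lambda(\delta),\qquad\delta\in\mathcal U.\tag{13}$$

Applying (13) to $\pm\delta$ shows that $\Lambda$ is bounded on small uniform balls of functions with fixed compact support. Thus $\Lambda$ is a Radon measure. Since it vanishes on $\mathcal C$, it is invariant under every Hamiltonian flow. These flows preserve Lebesgue measure, so the density $g$ of the absolutely continuous part of $\Lambda$ is $\mathcal I$-measurable.

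By Lusin's theorem and dominated convergence, (13) extends to bounded, compactly supported Borel functions $\delta$ with $\inf(\delta/\mu_0)>-1$. Put

$$\rho_*=\mu_1\,\mathbf E_{\mu_1}[\mu_0/\mu_1\mid\mathcal I],\qquad A_n=\{|g|\le n,\ 1/n\le\rho_*/\mu_1\le n\}\in\mathcal I .$$

Apply (13) to $\delta=(\rho_*-\mu_0)\mathbf 1_{A_n\cap\{|x|\le R\}}$, redefined as zero on a null set that carries the singular part of $\Lambda$. As $R\to\infty$,

$$\Lambda(\delta)\to\int_{A_n}g(\rho_*-\mu_0)=0 .$$

Letting $n\to\infty$ afterwards gives $\alpha\le\mathrm{KL}(\rho_*|\mu_1)=\mathrm{KL}_{\mathcal I}(\mu_0|\mu_1)$.

Finally, a plan for $\gamma=0$ remains a plan for small $\gamma$, with the same duration and a cost that is continuous in $\gamma$. □

No individual Hamiltonian needs to be ergodic. Consider a chain in $\mathbb R^d$ pulled at one end,

$$V=\sum_{i=1}^dU_i(y_{i-1},y_i),\qquad y_0=\xi,$$

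where the mixed derivatives of the $U_i$ never vanish. If $g$ is the indicator of a set in $\mathcal I$, then $L_\xi g=0$ in distributions at $\gamma=0$. Differentiation in $\xi$ gives $\partial_{r_1}g=0$. As in [23], the commutators

$$[\partial_{r_i},L_\xi]=\partial_{y_i},\qquad[\partial_{y_i},L_\xi]=-\sum_k(\partial_{y_i}\partial_{y_k}V)\,\partial_{r_k}$$

show inductively that $\nabla g=0$. Hence $\mathcal I$ is trivial for chains of every length.

## 3. Illustration: a stiff potential

The test potential of [2] has the form

$$V(\xi,y)=V_0(\xi)+\frac{\omega(\xi)^2}{2\epsilon^2}\,y^2,\qquad y\in\mathbb R,\tag{14}$$

with smooth $\omega>0$. We consider inertial dynamics with $\omega(0)<\omega(1)$, which corresponds to climbing the entropic barrier. We fix $\gamma,T>0$ and let $\epsilon\to0$. Constants may depend on $\gamma,T,\omega$, but not on $\epsilon$.

The term $V_0$ does not affect the bias. Measuring $y$ and $t$ in units of $\epsilon/\omega(0)$, we may take $H_\xi=\frac12(r^2+\omega(\xi)^2y^2)$ with $\omega(0)=1$. The friction becomes $\eta$, a constant multiple of $\epsilon$, and the allowed duration becomes $T'=\gamma T/\eta$. Put $\ell=\ln(1/\eta)$ and $\kappa=\omega(1)^2-1>0$. Then

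$$L_0^*=\mathcal A_\eta,\qquad L_1^*=L_0^*+\kappa y\partial_r,\qquad \mathcal A_\alpha p:=-r\partial_yp+y\partial_rp+\eta\,\partial_r(rp)+\alpha\,\partial_r^2p .$$

We first solve the constraint (7). Let $\theta=\min(1/100,\kappa/2)$ and $G=e^{-(1-\theta)|x|^2/2}$. Write $\|\delta\|$ for the supremum of $|\partial^\nu\delta|/G$ over all $x$ and $|\nu|\le4$. Fix a smooth even cutoff $0\le\psi\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

**Lemma 3.1.** *Let $0\le\eta\le1$, $0\le\alpha\le4$ and $R\ge2$. Let $\delta$ be smooth and supported in $[-R,R]^2$, with $\delta(-x)=\delta(x)$ and $\int\delta=0$. Suppose that $\delta(0)=0$ or $\alpha\ge1$. Then there are smooth $p,q$, supported in the same square, such that*

$$\mathcal A_\alpha p+y\partial_rq=\delta,\qquad |p|+|\partial_rp|+|q|+|\partial_rq|\le C\|\delta\|G,$$

*with $C$ independent of $\eta,\alpha,R$.*

*Proof.* Assume $\|\delta\|=1$. We construct $p=p_1+p_2+p_3$, with residuals $\delta_i=\delta_{i-1}-\mathcal A_\alpha p_i$ and $\delta_0=\delta$.

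Take $p_1=\delta(0)r^2\psi(y)\psi(r)/(2\alpha)$, or $p_1=0$ if $\delta(0)=0$. Then $\delta_1(0)=0$, so

$$p_2=-y\psi(y)\,\delta_1(0,r)/r$$

is smooth. The residual $\delta_2$ is even, has integral zero and vanishes on $\{y=0\}$. It is bounded by $CG$ together with its first derivatives.

The function $j(y)=-\int_{-\infty}^y\int\delta_2\,dr\,dy'$ is odd and compactly supported, and $j'(0)=0$. The Gaussian tail bound gives

$$(1+|y|)|j|+|j'|+|j''|\le CG(y,0).$$

Set $p_3=j(y)\zeta(r)$, where $\zeta$ is a fixed smooth function supported in $[-2,2]$ with $\int r\zeta\,dr=1$. Then $\mathcal A_\alpha p_3$ vanishes on $\{y=0\}$, and its $r$-integral is $-j'=\int\delta_2\,dr$.

Consequently $\delta_3/y$ is smooth, is bounded by $CG$, and has zero $r$-integral for each $y$. Take $q=\int_{-\infty}^r(\delta_3/y)\,dr'$. Integrating from $+\infty$ instead when $r>0$ shows that $|q|\le CG$. □

**Theorem 3.2.** *Consider inertial dynamics in the potential (14), with $\omega(0)<\omega(1)$ and fixed $\gamma,T>0$. For all sufficiently small $\epsilon$,*

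$$c\,\epsilon^2\ln(1/\epsilon)\le\Sigma_*(T)\le C\,\epsilon^2\ln(1/\epsilon),$$

*whereas every open-loop protocol of duration at most $T$ has $\Sigma\ge c$.*

*Proof.* The open-loop bound follows from Lemma 2.5 in the rescaled variables, since $\Delta\mathcal S=-\ln\omega(1)\ne0$ and $\eta T'=\gamma T$. For the other two bounds we use Theorem 2.3.

*Upper bound.* Let $R^2=6\ell$ and

$$\delta=\psi(y/R)\psi(r/R)\,(c_\eta\mu_1-\mu_0),$$

where $c_\eta=1+O(\eta^3)$ is chosen so that $\int\delta=0$. Then $\|\delta\|\le C$ and $0<\mu_0+\delta\le C\mu_0$. On $[-R,R]^2$ we have $\mu_0+\delta=c_\eta\mu_1$, so Gaussian tail bounds give

$$\mathrm{KL}(\mu_0+\delta\,|\,\mu_1)\le C\eta^3\ell.\tag{15}$$

Fix a smooth even $\varphi$ supported in $[-2,2]^2$, with $\int\varphi=0$ and $\varphi(0)=1$. Put $\varphi_i(x)=\varphi(2^ix)$, and let $n$ be the least integer with $4^n\eta\ge1$. Decompose

$$\delta=\big(\delta-\delta(0)\varphi\big)+\delta(0)\sum_{i=0}^{n-1}(\varphi_i-\varphi_{i+1})+\delta(0)\varphi_n .$$

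All pieces except the last vanish at the origin. In the variable $2^ix$, the operator $L_0^*$ becomes $\mathcal A_{4^i\eta}$ and $y\partial_r$ is unchanged. Lemma 3.1 therefore applies to each piece at its own scale.

Summing, we obtain $p,q$ supported in $[-2R,2R]^2$ with $L_0^*p+y\partial_rq=\delta$. With $E_i=2^{-i}[-2,2]^2$, both $k=p$ and $k=q$ satisfy

$$|k|\le CG+C\sum_{i=0}^n\mathbf 1_{E_i},\qquad|\partial_rk+rk|\le C(1+|r|)G+C\sum_{i=0}^n2^i\mathbf 1_{E_i}.$$

Let $\bar\mu$ be the Gibbs density of $\bar H=\frac12(r^2+(1+\theta)y^2)$. We have $G/\bar\mu\le Ce^{\theta|x|^2}$ and $n\le C\ell$, while $|x|^2\le48\ell$ on the support of $k$. Hence

$$|k|\le C\eta^{-1/2}\bar\mu,\qquad\int\frac{(\partial_rk+rk)^2}{\bar\mu}\le C\ell.\tag{16}$$

Put $\lambda=\theta/\kappa$ and $\chi=\psi(\ln(1+\bar H)/K)$, where $K$ is so large that $\chi=1$ on $[-2R,2R]^2$. We use only the stops $\xi=0$ and $\xi=1$, with

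$$m_0=\chi^2\Big((1-\lambda)\frac{T'}2\bar\mu+p-\frac q\kappa\Big),\qquad m_1=\chi^2\Big(\lambda\frac{T'}2\bar\mu+\frac q\kappa\Big).$$

Since $T'=\gamma T/\eta$, (16) shows for small $\eta$ that both brackets exceed $cT'\bar\mu$ and that the duration is at most $T'$. As $\chi$ is a function of $\bar H$,

$$L_0^*m_0+L_1^*m_1=\delta+\frac{\eta T'}2\,\bar\mu\,(\partial_r^2-r\partial_r)\chi^2 .$$

The last term vanishes on the support of $\delta$ and is bounded by $C\mu_0/K$. For large $K$ we thus have a plan. Letting $K\to\infty$ in (8), and using (15) and (16), gives

$$\Sigma_*(T)\le C\eta^3\ell+C\eta\ell/T'\le C\eta^2\ell .$$

*Lower bound.* Take any plan of duration at most $T'$, with arbitrary stops in $I$. Put

$$m=\sum_jm_j,\qquad\mathcal F=4\sum_j\int(\partial_rf_j)^2\mu_{\xi_j}.$$

The cost is $\mathrm{KL}(\rho|\mu_1)+\eta\mathcal F$. We may assume that it is at most $\eta^2\ell$, so that $\mathcal F\le\eta\ell$.

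We test (7) with $g=(y^2+r^2+\eta)^{-1}$. Since $\mu_1(0)>\mu_0(0)$, we have $\int g(\mu_1-\mu_0)\ge c\ell$. Pinsker's inequality and $g\le1/\eta$ give $|\int g(\rho-\mu_1)|\le\sqrt{2\ell}$. Thus $\int g(\rho-\mu_0)\ge c\ell$ for small $\eta$.

As $g$ is radial, $L_{\xi_j}g=\partial_rb_j-rb_j$, where

$$b_j=\eta\,\partial_rg+(1-\omega(\xi_j)^2)\,y\,e^{r^2/2}\int_{-\infty}^re^{-v^2/2}\,\partial_rg(y,v)\,dv .$$

The integrand is odd, so the integral has modulus at most $e^{-r^2/2}g(y,r)$. It follows that $|b_j|\le C\sqrt g$. Integration by parts yields

$$c\ell\le\sum_j\int m_jL_{\xi_j}g=-2\sum_j\int b_jf_j\,\partial_rf_j\,\mu_{\xi_j}\le C\Big(\mathcal F\int gm\Big)^{1/2}.\tag{17}$$

It remains to bound $\int gm$. Let $h(y)=\operatorname{arsinh}(y/\sqrt\eta)$, so that $\int g\,dr=\pi h'(y)$. Apply the one-dimensional inequality $\sup z^2\le C\int(r^2z^2+z'^2)\,dr$ to $z=\sqrt{m_j(y,\cdot)}$. Since $g\le1$ for $|y|\ge1$, this gives

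$$\int gm\le T'+C\int_{|y|\le1}r^2h'(y)\,m+C\eta^{-1/2}\mathcal F.\tag{18}$$

Now test (7) with $v=r\,h(y)\psi(y)$. We have

$$|v|\le C\ell|r|,\qquad|L_{\xi_j}v-r^2h'\psi|\le C\ell(1+r^2).$$

By (12), $\int|r|\rho\le C$, and by (11), $\int r^2m\le2T'+\mathcal F$. Consequently $\int r^2h'\psi\,m\le C\ell T'$, and (18) gives $\int gm\le C\ell T'$.

Inserting this into (17), we find $\mathcal F\ge c\ell/T'$. The cost is therefore at least $c\eta\ell/T'$, a constant multiple of $\eta^2\ell$. □

By (4), a single trajectory with feedback can determine $\Delta F$ with mean absolute error $O(\epsilon\sqrt{\ln(1/\epsilon)})$. For open-loop protocols this error stays bounded below.

If $\gamma T<\ln(\omega(1)/\omega(0))$, the separation persists when the open-loop weights are optimized as well, as in [11]. Any positive weight $w$ that reweights the endpoint to $\mu_1$ satisfies $\mathbf E[-\ln w]\ge\mathrm{KL}(\rho_S|\mu_1)$, by the conditional Jensen inequality. The open-loop flow has Jacobian $e^{-\gamma\tau}$, so in the rescaled variables

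$$\rho_S\le e^{\gamma T}\max\mu_0<\max\mu_1 .$$

Pinsker's inequality then bounds $\mathrm{KL}(\rho_S|\mu_1)$ from below, uniformly in $\epsilon$ and in the protocol.

## 4. Outlook and conclusions

With a state-dependent pulling speed and a prescribed mean duration, minimizing the bias is a convex problem for occupation densities. Its value gives an effective resistance for long overdamped runs. It also shows that feedback removes the entropy obstruction at low friction, up to common first integrals. For the stiff potential (14), greater stiffness makes the optimal bias smaller.

These results describe the best possible performance. The protocols constructed here use the normalized densities $\mu_0$ and $\mu_1$, and hence $\Delta F$, so in practice they would have to be approximated. Lemma 2.1 holds for every protocol in our class, so such an approximation does not affect consistency. Our budget is physical time and does not count the integrator steps needed to resolve stiff oscillations or frequent reversals.

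We have not determined the optimum under monotone pulling or a speed limit, and we do not claim that the variance in Theorem 2.4 is minimal. The extension to curved reaction coordinates also remains open.
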